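# One Payoff-Based Learning Rule Achieves Near-Optimal Welfare in Generic Games of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Marden, Young and Pao gave a payoff-based rule whose stochastically stable states maximize welfare in any interdependent game. That rule is tuned to the number of players, and its noise level must be chosen after the game. For each $\delta>0$ we construct one rule that needs no such tuning. A player with $m$ actions stores its last payoff, which it observes exactly, and $O(\log(m/\delta))$ further bits. Consider any generic $n$-person game with payoffs in $[0,1]$ and joint action set $\mathcal A$. From any initial state, total welfare is within $\delta/n$ of its maximum in an expected fraction at least $1-\delta$ of the periods, once the horizon exceeds $|\mathcal A|\,\mathrm{poly}(\log|\mathcal A|,1/\delta)$. The same holds in interdependent games with $|\mathcal A|\le 1/\delta$, so letting $\delta\to0$ selects the welfare maximizers in every interdependent game. For $\delta\le 1/5$, the number of bits is optimal up to a constant factor, the horizon is optimal up to the polynomial factor, and no finite-state rule gives the guarantee in all interdependent games at once.

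## I. Introduction

A learning rule for a multiagent system is most useful when it can be installed in each component before the system is assembled. Payoff-based rules come close to this ideal, since a player who follows one responds only to its own actions and payoffs [1]–[3]. Marden, Young and Pao [1] showed that such a rule can maximize the sum of the payoffs in any *interdependent* game, that is, any game in which every group of players can always affect someone outside the group. The method has been applied to the control of wind farms [4].

Two features of this theorem tie the rule to the system in which it runs. First, a content player experiments with probability $\epsilon^c$, where $c$ is at least the number of players $n$. The designer must therefore know a bound on $n$. Second, the conclusion concerns the limit of the stationary distribution as $\epsilon\to0$ with the game held fixed. It does not say how small $\epsilon$ must be or how long one must wait. The order of limits matters: for fixed $\epsilon$ and $c$, some member of a large population is nearly always experimenting, so no single profile is played often. Similar effects are known in evolutionary dynamics [5].

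Later work has strengthened the theorem in other respects. Menon and Baras obtain convergence by letting the noise decrease over time [6], and they weaken interdependence by adding one-bit messages [7]. Kiremitci, Donmez and Sayin [8] give finite-time bounds without interdependence. They use a broadcast channel and a parameter chosen from the number of profiles and the gap between the two best welfare levels. Average testing [9] needs no messages but treats generic two-person games. Shah and Marden [10] show that completely uncoupled welfare maximization cannot tolerate a deviant player, so we assume that everyone follows the rule. We know of no earlier payoff-based rule whose parameters, number of internal states and welfare guarantee are all independent of the size of the population.

This paper provides such a rule for generic games. Theorem 1 strengthens the theorem of [1] in three ways.

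1. The only parameter is an accuracy $\delta$. As $\delta\to0$, long-run play in any interdependent game tends to the uniform distribution on the welfare maximizers. No bound on $n$ is supplied.
2. One value of $\delta$ serves all generic games simultaneously. Outside a fraction $\delta$ of the periods, the shortfall in *total* welfare is at most $\delta/n$.
3. The guarantee holds at an explicit horizon, from every initial state. In a generic game, any welfare level attained by a fraction $\rho$ of the profiles is sustained, to the same accuracy, over all horizons beyond $\rho^{-1}\mathrm{poly}(\log|\mathcal A|,1/\delta)$.

Section V gives lower bounds on memory and time, and shows that "generic" cannot be replaced by "interdependent" in the second statement. As in [1], play is synchronous and payoffs are noiseless. Our rule is considerably more elaborate than that of [1], and its polynomial overhead has high degree.

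Several ingredients come from earlier work. The spreading of a disturbance through an interdependent game is from [1]. Signaling through payoff changes in generic games was used by Babichenko [11], and recovery of uncoupled dynamics from arbitrary states is studied in [12]. Our clock is a kind of pulse-coupled oscillator [13]. Knockout elections, timers run by the whole population, and counters spread over the population appear in the work of Gilbert and Newport on beeping networks [14], which builds on population protocols [15]. The algorithms of [14] assume a communication channel and a designated initial state, and the fast constant-state ones have error polynomially small in $n$. Here neither assumption is available, and a search through $\mathcal A$ requires exponentially small error at polynomial cost.

## II. Background

A game $G$ has players $N=\{1,\dots,n\}$ with $n\ge2$, finite action sets $\mathcal A_i=\{0,\dots,|\mathcal A_i|-1\}$ with $|\mathcal A_i|\ge2$, and utility functions $U_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. For $J\subset N$ we write $a=(a_J,a_{-J})$. The *welfare* of $a$ is $W(a)=\sum_iU_i(a)$. Its maximum is $W^*$, and $\mathcal A^*$ is the set of maximizers. For $w\le W^*$ let
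$$\rho(w)=\frac{|\{a:W(a)\ge w\}|}{|\mathcal A|}\ \ge\ \frac1{|\mathcal A|}.$$
Logarithms are to base 2.

### A. Finite-State Learning Rules

The game is played in periods $t=1,2,\dots$. Under a *finite-state rule*, player $i$ has a state $[z_i,\bar u_i]$, where $z_i$ lies in a finite set of *internal states* and $\bar u_i\in[0,1]$ is a stored payoff. In each period the player draws an action $a_i$ from a distribution determined by $[z_i,\bar u_i]$, and receives $u_i=U_i(a)$. It then draws a new internal state from a distribution determined by $(z_i,\bar u_i,a_i,u_i)$, and sets $\bar u_i=u_i$.

Players randomize independently. The set of internal states and the two distributions may depend on $|\mathcal A_i|$, but not on $i$, $n$, $t$ or any other feature of the game. For fixed $\epsilon$ and $c$ the rule of [1] has this form, with $z_i$ consisting of an action and a mood. Our memory counts refer to $z_i$ and exclude the stored payoff.

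After the first period the joint state evolves as a finite Markov chain. Given an initial state and a set $S\subset\mathcal A$, put
$$\nu_T(S)=\frac1T\sum_{t=1}^T\Pr[a(t)\in S].$$
A rule is *$\delta$-efficient* in $G$ if $\lim_{T\to\infty}\nu_T(\{W\ge W^*-\delta\})\ge1-\delta$ from every initial state. The same bound then holds under every stationary distribution.

## III. A Payoff-Based Algorithm for Populations of Unknown Size

The players spend most of their time at a benchmark profile. At intervals they wake and use payoff changes to hold a few *polls*. In a poll each player submits a bit, and all learn whether someone submitted 1. The polls drive a program that compares the benchmark with a random challenger. No single player can store the statistics for this comparison, so they are divided among the population.

Fix $\delta\in(0,1)$ and set
$$D=\max\{D_0,\lceil1/\delta\rceil\},\quad L=2D^4,\quad E=5(p+4)L,\quad M=2DE,\quad K=8DM,$$
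$$m_i=D+4\lceil\log|\mathcal A_i|\rceil .$$
Here $p$ and $D_0$ are absolute constants. The first is determined by the program below, and the second is taken large in the proof. Besides its last action and payoff, player $i$ keeps:

- a ***benchmark action*** $\bar a_i$ and a ***challenger*** $b_i$ in $\mathcal A_i$;
- a ***quiet count*** $q_i\in\{0,\dots,K\}$;
- a ***clock*** $k_i\in\{0,\dots,E\}$, where $k_i=0$ means that the player is *idle*, and otherwise the coming period is number $k_i$ of its *round*;
- a ***control state*** in $\{0,1\}^p$, the other variables of the program, and a bounded number of working bits.

**Player Dynamics:** If $q_i=K$, the player *stirs*, meaning that it plays an action different from its last one. Otherwise an idle player plays $\bar a_i$, and a player in a round follows the schedule below. A round has $p+4$ blocks, each with positions $1,\dots,5L$.

- In the first block the player plays uniformly at random.
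- The next $p$ blocks are polls, one for each bit of the control state. The player submits that bit and replaces it by the result.
- In the next block it plays $\bar a_i$, and in the following block it plays $b_i$. Let $u$ and $u'$ be its payoffs at position $L+1$ of these two blocks. On receiving them it draws two bits, equal to 1 with probabilities $1-u$ and $u'$ respectively. One of the two, chosen by a fair coin, is its *ballot*.
- The last block is the poll belonging to the current step of the program. The effects of this step on the player's variables are applied when its round ends.

In a poll block, a player who submits 1 is *alert* from the outset. A player who is not alert plays $\bar a_i$, and becomes alert after any period at positions $L+2,\dots,4L$ that is not quiet for it, as defined next. An alert player plays uniformly at random, except that at position $L+2$ it plays an action different from its last one. The player reads the result as 1 if it is alert at the end of the block.

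**State Dynamics:** A period is *quiet* for $i$ if its action and payoff both equal the stored ones. After a quiet period $q_i$ increases by one, and after any other period it is reset to zero. If it is reset from a value of at least $M$, the player *wakes*: it sets $k_i=1$ and abandons any round in progress. In particular, a player who stirs also wakes. If the player does not wake, a positive clock advances by one, returning to zero after $E$.

**Program:** Put $H=\sum_im_i$ and $\Lambda=(H+1)^9$. No player knows these numbers. The program has two subroutines and a main loop.

*Select$(V)$.* Each player knows whether it belongs to $V\subset N$. The members of $V$ are declared *survivors*. Every $i\in N$ takes $m_i$ tokens and is declared *active*. The following *tick* is repeated until the poll in (c) is negative.

- (a) Each survivor tosses a fair coin, and the players poll whether some survivor has heads. If so, those with tails cease to be survivors.
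- (b) Each active player tosses another fair coin, called a *timer coin*, and the players poll whether some active player has heads. If so, those with tails become inactive. If not, each active player that has a token discards one, and the active set is then reset to the set of all players holding a token.
- (c) The players poll whether anyone holds a token.

There are two counters, $X$ and $Y$, written in base $H+1$. Each has nine ordinary digits and a leading digit in $\{0,1,2\}$ of weight $\Lambda$. An ordinary digit is a sum of private shares, and the share of player $i$ lies in $\{0,\dots,m_i\}$. The leading digit is part of the control state.

*Add$(X,v)$*, for a common bit $v$. Treat the nine ordinary digits in turn, lowest first, as follows.

- Let $V$ be the set of players whose share of this digit is below $m_i$. Poll whether $V$ is nonempty, and run Select$(V)$ whatever the result.
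- If $v=1$ and the result was positive, each survivor raises its share by one, never beyond $m_i$, and $v$ is set to 0.
- If $v=1$ and the result was negative, all shares of this digit are set to zero.

Finally add $v$ to the leading digit, never going beyond 2.

*Contest*, repeated forever.

1. Each player draws $b_i$ uniformly from $\mathcal A_i$. Both counters are set to zero.
2. Run Select$(N)$. Poll whether some survivor has ballot 1, and call the result $v$. Run Add$(X,v)$ and Add$(Y,1)$. Repeat this *trial* until the leading digit of $Y$ is 2.
3. If the leading digit of $X$ is positive, each player sets $\bar a_i=b_i$.

We cut the program into *steps* containing one poll each. The control state records the position in the program, the leading digits, $v$, and any poll results still needed. Its next value depends only on its present value and the poll result. The number of control states is an absolute constant. We encode them by $p$ bits and read unused strings as the start of a contest.

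A player thus stores three actions, $q_i$, $k_i$, nineteen integers in $\{0,\dots,m_i\}$ and $O(1)$ further bits. This is $O(\log(|\mathcal A_i|/\delta))$ bits in total. The stored payoff is used only in an equality test.

**Definition 1 (Interdependence [1]).** *A game is interdependent if for each $a\in\mathcal A$ and each nonempty proper subset $J\subset N$ there are $i\notin J$ and $a'_J$ with $U_i(a'_J,a_{-J})\ne U_i(a)$.*

**Definition 2 (Genericity).** *A game is generic if $U_i(a_i,\cdot)$ is one-to-one for every $i$ and $a_i$.*

Almost every game is generic, and every generic game is interdependent. We place no lower bound on payoff differences.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold when all players use the rule above with parameter $\delta$.*

*(i) Let $G$ be any generic game, or any interdependent game with $|\mathcal A|\le1/\delta$. For every initial state, every $w\le W^*$ and every*
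$$T\ \ge\ \frac{C\,\delta^{-22}(\log|\mathcal A|)^{16}}{\rho(w)},$$
*we have $\nu_T(\{W\ge w-\delta/n\})\ge1-\delta$.*

*(ii) Let $G$ be any interdependent game, and let $\mu_\delta$ be the distribution of play under any stationary distribution. As $\delta\to0$, $\mu_\delta$ converges to the uniform distribution on $\mathcal A^*$.*

Taking $w=W^*$ in (i) gives the bound in the abstract. Part (ii) says that a profile is stochastically stable if and only if it maximizes welfare. This is the conclusion of [1] about action profiles, obtained without a bound on $n$.

## IV. Proof of Theorem 1

We first show that the players synchronize from any initial state and then execute one step of the program per round. We next analyze an error-free version of the program. A coupling completes the proof.

### A. Preliminaries

Throughout, $G$ is either generic or *small*, by which we mean interdependent with $|\mathcal A|\le D$. A small game has $n\le D$. Constants in $O(\cdot)$ are absolute and do not depend on $D_0$. Since $n\le\log|\mathcal A|$,
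$$H\ge nD\ge2D,\qquad 4\log|\mathcal A|\le H\le(D+8)\log|\mathcal A|.\tag{1}$$
We use Hoeffding's inequality [16]: a binomial variable with $k$ trials exceeds its mean by at least $y\ge0$ with probability at most $e^{-2y^2/k}$.

Three facts follow directly from the definitions.

- In a generic game, a period $t\ge2$ is quiet for a given player if and only if $a(t)=a(t-1)$.
- Two wakings of the same player are more than $M$ periods apart.
- Two stirs of the same player are more than $K$ periods apart.

### B. Synchronization

A period $s\ge2$ is an *opening* if, at its beginning, every player is idle with $q_i\ge M$ and some player has $q_i=K$.

**Lemma 2.** *From every initial state, an opening occurs by period $3K$.*

*Proof:* Suppose that nobody wakes in periods $t+1,\dots,t+2M$, where $t\ge0$. Then nobody stirs in these periods, and all rounds are over by period $t+E$. Periods $t+E+2,\dots,t+2M$ are therefore quiet for everyone, and there are at least $M$ of them. Play stays constant until the next stir, which is an opening and occurs by period $t+2M+K$. It is thus enough to find such a $t\le K+2$.

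Suppose $G$ is generic. Some period $t\in[2,K+2]$ is quiet for nobody, because $K$ quiet periods force a stir. After it all quiet counts are zero, so nobody stirs in the next $2M$ periods. Suppose that someone wakes in these periods, for the first time in period $s$. Then $s>t+M\ge t+E+1$, so all players are idle in periods $s-1$ and $s$. Hence $s$ is quiet, a contradiction.

Suppose $G$ is small, and call a period *eventful* if someone wakes in it. If $s>E+1$ is eventful and contains no stir, then one of the $E+1$ preceding periods is eventful. Otherwise all players would be idle and play their benchmarks in periods $s-1$ and $s$, making $s$ quiet.

Now let $s>2M$ be eventful. If $[s-M,s]$ contained no stir, we could apply this observation $n$ times, since $n(E+1)\le M$. We would obtain $n+1$ eventful periods in $[s-M,s]$. Some player would then wake twice in this interval, which is impossible. Every eventful period after $2M$ therefore comes at most $M$ periods after a stir.

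Divide periods $1,\dots,K$ into $4D$ segments of length $2M$. These periods contain at most $n$ stirs, so at most $2n+1<4D$ segments contain an eventful period. Any other segment provides the required $t$. ∎

The round following an opening $s$ is *successful* if every player wakes in $[s,s+L]$ and all $p+1$ polls give every player the correct result.

**Lemma 3.** *Conditional on the history before an opening $s$, the round is successful with probability one if $G$ is generic, and with probability at least $1-(p+2)De^{-D}$ if $G$ is small. If it is successful, then:*

*(i) the ballot of player $i$ is drawn using $u=U_i(\bar a)$ and $u'=U_i(b)$;*

*(ii) the next opening $s'$ satisfies $s'\le s+K+2E$, and the updated benchmark profile is played in at least $K-2E$ of the periods $s,\dots,s'-1$.*

*Proof:* Since $L+E+1<M$, a player who wakes in period $s$ or later neither wakes again nor stirs through period $s+L+E+1$.

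*Spreading.* Let $G$ be small. Consider $L$ consecutive periods in which the members of a nonempty set $J$ play uniformly at random. Suppose that any other player joins $J$ after a period that is not quiet for it, and plays its benchmark in every period after which it does not join.

If $J\ne N$ at the start of a pair of periods, choose $i$ and $a'_J$ by applying Definition 1 at $\bar a$. With probability at least $|\mathcal A|^{-2}\ge D^{-2}$, the members of $J$ play $\bar a_J$ and then $a'_J$. In that event $J$ grows, because otherwise player $i$ would receive two different payoffs and would join. Hence $J$ fails to grow during $D^3$ pairs with probability at most $e^{-D}$. The $L$ periods contain $D\ge n$ such batches, so they end with $J=N$ except with probability $De^{-D}$.

*Waking.* Some player stirs in period $s$. If $G$ is generic, everyone wakes in that period. If $G$ is small, apply the spreading estimate to periods $s+1,\dots,s+L$, with $J$ the set of players who have woken since the opening.

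From now on suppose that player $i$ wakes in period $s+o_i$, with $0\le o_i\le L$. For a given block, number the periods so that $i$ is at position $g-o_i$ in period $g$. All players are inside the block when $L+1\le g\le5L$. Each player's position $L+1$ falls in this range, which proves (i).

*Polls.* A player at one of the positions $L+2,\dots,4L$ compares two periods that both lie in this common range. If all submit 0, then until someone becomes alert the profile in this range is $\bar a$. So nobody can be the first to become alert.

Suppose instead that someone submits 1. If $G$ is generic, all offsets are zero and the change of action at position $L+2$ alerts everyone. If $G$ is small, then for $2L+3\le g\le3L+2$ all players are at positions between $L+3$ and $4L$. The spreading estimate applies with $J$ the set of alert players. A union bound over the waking and the $p+1$ polls gives the stated probability.

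*Rest.* From period $s+L+E+1$ until the next stir, all players are idle and play their updated benchmarks. Let $\ell_i$ be the last period before that stir that is not quiet for $i$. Then $s\le\ell_i\le s+L+E+1$, and the stir occurs in period $s'=\min_i\ell_i+K+1$. At that time every quiet count is at least $K-L-E-1\ge M$, so $s'$ is an opening. Since $L+2\le E$, part (ii) follows. ∎

In a successful round every player replaces its control state by the bitwise OR of all the control states. The control states therefore agree from the first successful round on, for as long as the rounds are successful, and each such round executes one step of the program.

### C. The Ideal Program

The *ideal program* starts from any common control state and any values of the private variables. Its polls are correct. Its ballots are drawn afresh and independently at each step, and that of player $i$ equals 1 with probability $(1+U_i(b)-U_i(\bar a))/2$. If a call of Select ends with several survivors, we say that a *tie* occurs, and one survivor is kept uniformly at random. A call already under way at the start is exempt: its survivors are left unchanged and no tie is counted.

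**Lemma 4.** *Conditional on the past, a call of Select executed from its beginning ends in a tie with probability at most $H^22^{-H/2}$. Every call, including one already under way, ends within $O(H^2)$ steps in expectation.*

*Proof:* Let $\xi_r$ be the number of tokens discarded in the first $r$ ticks, held constant once the call ends. If $k$ players are active at a tick, then $k$ tokens are discarded with probability $2^{-k}$ and none otherwise. Hence
$$\mathbb E\big[2^{\xi_{r+1}-\xi_r}\mid\text{past}\big]\le 2^k2^{-k}+1=2,\qquad\text{so}\qquad \mathbb E\,2^{\xi_r}\le2^r .$$
The call ends only when $\xi_r=H$. By Markov's inequality it lasts at most $H/2$ ticks with probability at most $2^{-H/2}$.

Imagine that every player tosses the coin in (a) at every tick. Two players can both survive only if their coins always agree. For a given pair, agreement in the first $\lfloor H/2\rfloor+1$ ticks has probability at most $2^{-H/2}$. So a tie has probability at most $(1+n^2/2)2^{-H/2}\le H^22^{-H/2}$.

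For the second claim, divide the ticks into stretches, each ending with a negative poll in (b). When an active player tosses tails, either it becomes inactive or the stretch ends. The length of a stretch is thus at most the maximum of $n$ geometric variables of mean 2, so its mean is at most $2n$. After the first stretch the active players form a nonempty set of token holders, and each later stretch removes a token. There are at most $H+1$ stretches. ∎

The length of a call depends only on its timer coins. Given these coins, a complete call treats the members of $V$ symmetrically and never eliminates all of them. In the ideal program it therefore returns a uniformly chosen member of $V$ whenever $V\neq\emptyset$. In particular, Add performs exact addition on any counter whose value is below $2\Lambda$.

It follows that the initial contest ends within $2\Lambda+1$ trials, and every later contest has exactly $2\Lambda$ trials. Each trial makes 19 calls of Select. By Lemma 4,
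$$\text{every contest takes }O(H^{11})\text{ steps in expectation.}\tag{2}$$

Now condition on the history through the initial contest and on all later timer coins. This fixes the steps at which the later contests end. Given $\bar a$ and $b$, the results of the trials in such a contest are independent, and each equals 1 with probability $\frac12+\frac{W(b)-W(\bar a)}{2n}$. The successive benchmarks therefore form a Markov chain whose kernel $Q$ does not depend on the conditioning. From $a$, this chain draws $b$ uniformly and moves to $b$ with probability $\varphi(W(b)-W(a))$, where
$$\varphi(x)=\Pr\Big[\mathrm{Bin}\Big(2\Lambda,\tfrac12+\tfrac x{2n}\Big)\ge\Lambda\Big].$$
Put $h=H^{-3}$. Symmetry of the fair binomial, Hoeffding's inequality and $n\le H$ give
$$\varphi(x)\ge\tfrac12\quad(x\ge0),\qquad \varphi(x)\le e^{-\Lambda h^2/n^2}\le e^{-H}\quad(x\le-h).\tag{3}$$

Comparisons between nearly equal profiles are unreliable, so the benchmark could drift downward by many small steps. The next proof rules this out by finding a thinly populated band of welfare levels that the chain rarely crosses.

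**Lemma 5.** *Let $a\in\mathcal A$.*

*(i) If $w\le W^*$ and $j\ge H/\rho(w)$, then $Q^j(a,\{W\ge w-1/H\})\ge1-1/H$.*

*(ii) If $j\ge H|\mathcal A|$ and $b,b'\in\mathcal A^*$, then $|Q^j(a,b)-Q^j(a,b')|\le e^{-H/2}$.*

*Proof:* (i) The sets $S_k=\{W\ge w-kh\}$, for $k=0,\dots,H^2$, are nonempty and nested. Using (1), there is a $k<H^2$ with
$$\frac{|S_{k+1}|}{|S_k|}\le|\mathcal A|^{1/H^2}\le2^{1/(4H)}\le1+\frac1{4H}.$$
Set
$$\alpha=\frac{|S_k|}{2|\mathcal A|}\ge\frac{\rho(w)}2,\qquad\beta=\frac{|S_{k+1}\setminus S_k|}{|\mathcal A|}+e^{-H}.$$
By (3), the chain enters $S_k$ from any profile outside it with probability at least $\alpha$. It leaves $S_k$ from any profile inside it with probability at most $\beta$. The probability $y_j$ of being outside $S_k$ after $j$ transitions thus satisfies $y_{j+1}\le(1-\alpha)y_j+\beta$. For $j\ge H/\rho(w)$ and $D_0$ large,
$$y_j\le e^{-\alpha j}+\frac\beta\alpha\le e^{-H/2}+\frac1{2H}+2|\mathcal A|e^{-H}\le\frac1H,$$
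where we used $|\mathcal A|\le2^{H/4}$. Finally, $S_k\subset\{W\ge w-1/H\}$.

(ii) By (3), $Q(x,b)\ge1/(2|\mathcal A|)$ for all $x\in\mathcal A$ and $b\in\mathcal A^*$. We may therefore generate the chain so that each transition is, with probability $|\mathcal A^*|/(2|\mathcal A|)$, a jump to a uniform element of $\mathcal A^*$. The kernel is invariant under permutations of $\mathcal A^*$, so all maximizers are equally likely from the first such jump on. The probability of no such jump in $j$ transitions is at most $e^{-H/2}$. ∎

### D. Completing the Proof

**Lemma 6.** *Let $S\subset\mathcal A$ and $\theta\in[0,1]$, and let $j_0\le H|\mathcal A|$ be a positive integer. Suppose that $Q^j(a,S)\ge\theta$ for all $a$ and all $j\ge j_0$. Then $\nu_T(S)\ge\theta-O(D^{-2})$ for every initial state and every $T\ge\tau:=KH^{15}j_0$.*

*Proof:* A longer horizon can be cut into pieces with lengths in $[\tau,2\tau]$. By the Markov property we may therefore assume $T\le2\tau$. Let
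$$R=\Big\lfloor\frac{T-3K}{K+2E}\Big\rfloor .$$
Since $E/K=1/(16D^2)$ and $K/T\le H^{-15}$,
$$\frac{R(K-2E)}T\ge1-O(D^{-2}),\qquad \tfrac12H^{15}j_0\le R\le2H^{16}|\mathcal A|.\tag{4}$$

Condition on the history before the first opening. Start the ideal program from the players' private variables at that time and the OR of their control states. Let $x_r$ be its benchmark profile after $r$ steps.

By (2) and Markov's inequality, the initial contest and $j_0$ further contests are over by step $r_0=H^{13}j_0$, except with probability $O(H^{-2})$. Apply the hypothesis under the conditioning described after (2), which fixes the number of contests completed by step $r$. This gives $\Pr[x_r\in S]\ge\theta-O(H^{-2})$ for $r\ge r_0$. Since $r_0/R=O(H^{-2})$,
$$\frac1R\sum_{r=1}^R\Pr[x_r\in S]\ge\theta-O(H^{-2}).\tag{5}$$

Use the same random draws for the program and the ballots in the actual and ideal processes. They agree for $R$ rounds unless a tie occurs or a round is unsuccessful. By Lemma 4, (1) and (4), the probability of a tie is at most
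$$RH^22^{-H/2}\le2H^{18}2^{-H/4}=O(D^{-2}).$$
If $G$ is generic, every round is successful. If $G$ is small, then $H\le(D+8)\log D$, so $R\le D^{O(1)}$. By Lemma 3 an unsuccessful round then has probability at most $R(p+2)De^{-D}=O(D^{-2})$.

Outside these events, Lemmas 2 and 3 show that opening number $R+1$ occurs by period $3K+R(K+2E)\le T$. Moreover, $x_r$ is played at least $K-2E$ times between openings $r$ and $r+1$. Hence
$$T\,\nu_T(S)\ge(K-2E)\sum_{r=1}^R\big(\Pr[x_r\in S]-O(D^{-2})\big),$$
and the claim follows from (4) and (5). ∎

To prove Theorem 1(i), take $S=\{W\ge w-1/H\}$, $\theta=1-1/H$ and $j_0=\lceil H/\rho(w)\rceil\le H|\mathcal A|$. By Lemmas 5 and 6, for $T\ge\tau$ and $D_0$ large,
$$\nu_T(S)\ge1-\frac1{2D}-O(D^{-2})\ge1-\frac1D\ge1-\delta .$$
By (1), $1/H\le\delta/n$. Since $K=O(D^6)$,
$$\tau\le\frac{2KH^{16}}{\rho(w)}=O\Big(\frac{D^{22}(\log|\mathcal A|)^{16}}{\rho(w)}\Big).$$
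As $D\le2D_0/\delta$, this proves (i).

For (ii), fix an interdependent game. For all small $\delta$ the game is small in the sense above, and $\{W\ge W^*-1/H\}=\mathcal A^*$. The two parts of Lemma 5 give
$$Q^j(a,b)\ge\frac1{|\mathcal A^*|}-\frac1H-e^{-H/2}\qquad\text{for all }a\in\mathcal A,\ b\in\mathcal A^*,\ j\ge H|\mathcal A|.$$
Apply Lemma 6 with $S=\{b\}$ and average over a stationary initial state. We obtain $\mu_\delta(b)\ge1/|\mathcal A^*|-O(\delta)$ for each $b\in\mathcal A^*$. These lower bounds sum to one in the limit, which proves (ii). □

## V. Relaxing Genericity and the Resource Bounds

We now ask which features of Theorem 1 could be improved by a different rule. Throughout this section $0<\delta\le1/5$.

### A. Interdependent Games of Unbounded Size

Theorem 1(i) restricts the size of a game that is only assumed to be interdependent. Some restriction is necessary, because a small group may hear from the other players so rarely that it behaves as if it were alone. Arguments of this kind are familiar from self-stabilizing population protocols [17].

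**Proposition 7.** *No finite-state rule is $\delta$-efficient in every interdependent game with two actions per player.*

*Proof:* Suppose such a rule exists. Let $G_0$ be the two-person game in which both players receive $g(x)=(2-x_1-x_2)/7$ at $x\in\{0,1\}^2$. It is interdependent, and only $(0,0)$ has welfare within $\delta$ of the maximum. There are finitely many states whose stored payoffs lie in the range of $g$. Hence there is a $T_0$ such that $\nu_{T_0}(\{(0,0)\})\ge3/4$ from all of them.

Form a game with $k$ pairs and $k$ observers. Write $x^j$ for the actions of pair $j$. Say that pair $j$ is *called* if observer $j$ plays 1 and all other observers play 0. Each member of pair $j$ receives $g(x^j)$, plus $1/7$ if the pair is called. Observer $j$ receives
$$\tfrac67\,\mathbf 1[x^j=(1,1)]+\tfrac17\,\sigma(a),$$
where $\sigma(a)\in\{0,1\}$ is the parity of the number of players who play 1.

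This game is interdependent. If $J$ omits an observer, a change by any one member of $J$ alters that observer's payoff. Otherwise $J$ omits a member of some pair, and the observers can change whether that pair is called.

Moving a pair from $(0,0)$ to $(1,1)$ preserves the parity and raises welfare by $6/7-4/7>\delta$. Under a stationary distribution, each pair must therefore play $(0,0)$ with probability at most $1/5$.

At most one pair is called in any period, so some pair is called with stationary probability at most $1/k$. With probability at least $1-(T_0+1)/k$ it is called in none of $T_0+1$ consecutive periods. In that event its stored payoffs lie in the range of $g$ after the first of these periods. For the remaining $T_0$ periods its play agrees with a copy of $G_0$ driven by the same random draws. Its stationary probability of playing $(0,0)$ is thus at least $3/4-(T_0+1)/k$. For large $k$ this is a contradiction. ∎

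### B. Memory and Time

**Proposition 8.** *A finite-state rule that is $\delta$-efficient in every generic game gives a player with $m$ actions at least $\max\{m,\,1/\delta-1\}$ internal states. It therefore uses $\Omega(\log(m/\delta))$ bits.*

*Proof:* Let $\kappa$ be the number of internal states, and let all players have $m$ actions. Consider a player who starts in state $[z,1/2]$ and receives $1/2$ whenever it plays 0. For no $z$ can it play 0 forever with probability one. Otherwise two such players would stay at $(0,0)$ in a generic game with payoffs $(1/2,1/2)$ at $(0,0)$ and $(1,1)$ at $(1,1)$.

A shortest path to an internal state that can play another action has fewer than $\kappa$ transitions. So there is an $\eta>0$ such that, for every $z$, the player departs from 0 within $\kappa$ periods with probability at least $\eta$.

Take a generic $n$-person game in which everyone receives $1/2$ at the profile $(0,\dots,0)$ and less than $1/4$ elsewhere. By independence, this profile is played in $\kappa+1$ given consecutive periods with probability at most $(1-\eta)^n$. Efficiency requires
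$$\delta\ge\frac{1-(1-\eta)^n}{\kappa+1}.$$
Letting $n\to\infty$ gives $\kappa\ge1/\delta-1$.

Next, for each action $x$ take a generic two-person game with payoffs $1/2$ at $(x,x)$ and less than $1/4$ elsewhere. Under a stationary distribution, $(x,x)$ is played twice in succession with probability at least $1-2\delta>1/2$. So some state $[z_x,1/2]$ plays $x$ with probability greater than $1/2$. The states $z_x$ are distinct, and hence $\kappa\ge m$. ∎

The dependence on $\rho(w)$ is forced by the standard argument for unstructured search.

**Proposition 9.** *Fix the action sets, an integer $1\le k\le|\mathcal A|$, a horizon $T$, and any payoff-based strategies, with unlimited memory allowed. There are a generic game and a level $w$ such that $\rho(w)=k/|\mathcal A|$ and $\nu_T(\{W\ge w-\delta\})\le\rho(w)T$.*

*Proof:* Fix one-to-one functions $V_i:\mathcal A\to[0,1/4]$. Choose a set $S$ of $k$ profiles uniformly at random, and put $U_i=V_i+\frac34\mathbf 1_S$ and $w=3n/4$. Then $\{W\ge w\}=\{W\ge w-\delta\}=S$. Until play reaches $S$ it agrees with play under the payoffs $V_i$, which is independent of $S$. It therefore reaches $S$ by period $T$ with probability at most $kT/|\mathcal A|$. Some fixed $S$ satisfies the same bound. ∎

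### C. Exact Optimality and the Stored Payoff

Finally, neither the welfare tolerance nor the stored payoff can be removed, even for two players.

**Proposition 10.** *(i) No finite-state rule gives $\mathcal A^*$ long-run frequency at least $4/5$ from every initial state of every generic $2\times2$ game.*

*(ii) No finite-state rule that ignores the stored payoff is $\delta$-efficient in every generic $2\times2$ game.*

*Proof:* Let the rule have $\kappa$ internal states. We describe the process by the last profile and the two internal states. This chain has $4\kappa^2$ states, and each transition probability is a product of one factor for each player. Define $\lambda>1$ by $\lambda^{8\kappa^2}=2$. Call two nonnegative arrays *close* if each is entrywise at most $\lambda$ times the other. We need two observations.

First, close transition matrices have the same recurrence classes, and on each class their stationary probabilities agree within a factor of 2. Indeed, the stationary probability of a state is proportional to the sum, over spanning trees of the class directed toward that state, of the product of the transition probabilities on the tree [18, Ch. 6, Lemma 3.1]. Each such sum changes by a factor of at most $\lambda^{4\kappa^2}$, and so does their total.

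Second, any uncountably indexed family of nonnegative arrays of a fixed size has an infinite subfamily of mutually close arrays. To see this, classify the arrays by their zero entries and by the integer parts of the base-$\lambda$ logarithms of their other entries. There are only countably many classes.

For (i), consider the following generic games, where $x,y\in(1/2,1)$.

| | 0 | 1 |
|---|---|---|
| **0** | $x,\ 1/2$ | $0,\ 0$ |
| **1** | $1/4,\ 1/4$ | $1/2,\ y$ |

The row player's factors depend only on $x$. Choose $x<x'$ for which they are close, and choose $y$ strictly between the two. The profile $(0,0)$ must have stationary probability at most $1/5$ for the parameters $(x,y)$, and at least $4/5$ for $(x',y)$. This contradicts the first observation.

For (ii), let $f(u)$ be the array of internal transition probabilities when the current payoff is $u$. Choose distinct $u_1,\dots,u_4\in[0,1/10]$ whose arrays are mutually close. If $U_1$ is identically $u_1$, the row player's action and internal state form a Markov chain that does not depend on the column player. Fix a recurrence class of this chain, and an action $x$ with stationary probability at least $1/2$ in it.

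Let $U_2$ be one-to-one, below $1/10$ when $a_1=x$ and above $9/10$ otherwise. The joint chain has a recurrence class projecting into the chosen one, and there $x$ has the same stationary probability. Now replace $U_1$ by a function taking the four values $u_1,\dots,u_4$. The new game is generic, and its transition matrix is close to the old one. So $x$ has stationary probability at least $1/4>\delta$ in that class. But every profile with $a_1=x$ has welfare below $1/5$, while $W^*>9/10$. ∎

## VI. Illustrative Examples

### A. An $n$-person prisoner's dilemma

Let $a_i=1$ denote cooperation and $a_i=0$ defection, and put
$$U_i(a)=\frac{1-a_i}4+\frac1{2(n-1)}\sum_{j\ne i}a_j+e_i(a).$$
Here the terms $e_i(a)\in[0,1/(8n)]$ are any perturbations that make the game generic. Defection is strictly dominant. Each cooperator adds $1/4$ to the unperturbed welfare, so full cooperation beats every other profile by at least $1/8$.

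With $\delta=0.01$, Theorem 1 shows that all $n$ players cooperate simultaneously in at least 99 percent of periods in the long run, for every $n$. Under the rule of [1] with $\epsilon\in(0,1)$ and $c>0$ held fixed, each player cooperates with conditional probability at most $\max\{\epsilon^c,1-\epsilon^c\}$, independently of the others. The frequency of full cooperation then tends to zero exponentially in $n$.

### B. A wind farm whose size changes

Suppose that turbines are occasionally added or taken out of service. Assume that between such changes their normalized power outputs define a fixed generic game and are measured exactly. Each change starts a new game from whatever states the controllers happen to occupy. Theorem 1 allows any initial state, so its guarantee applies afresh to the new farm. No turbine has to be told of the change, reset or retuned.

This example is an idealization, since genericity requires each turbine to register every change made by the others. By Proposition 7, interdependence alone would not give a guarantee that is uniform in the number of turbines.
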